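# A sharp threshold for the optimal operation of energy storage with a minimum switching time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an arbitrage store which must be idle for a time $\tau$ between charging and discharging. The store has constant ratings, no leakage and round-trip efficiency $\eta<1$, and it faces a positive price $p$. Let $\kappa=\tau^{-1}\log(1/\eta)$. If $|d\log p/dt|\le\kappa$, then an optimal passage between full and empty gives an exact forecast horizon, and a daily periodic price has an optimal daily cycle. We prove that both conclusions fail under every larger bound, provided that a day is longer than one full cycle plus $8\tau$. Every Lipschitz self-map of an interval is then, up to an affine change of scale, the optimal day-to-day dynamics of the store for some daily price. There is an open set of daily prices with no forecast horizon, and an open set on which, generically, no periodic strategy is optimal in the long run. For rational store parameters, exact optimization is NP-hard for piecewise linear prices, and the existence of a forecast horizon is undecidable for semialgebraic daily prices.

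## 1 Introduction

An electricity store operates for decades, whereas prices can be predicted for a few days at best. Two simplifications are therefore common when stores are scheduled or valued. One is to look only a finite distance ahead. The other is to treat prices as periodic and optimize a repeating schedule.

For a store which is limited only by its capacity and power ratings, the first simplification has a firm basis. Cruise, Flatley, Gibbens and Zachary [1] give an algorithm for convex costs which is localized in time, and Flatley, MacKay and Waterson [2] extend it to continuous time and non-convex running costs. The reason for localization is isolated in [2, Lemma 2.2]: once an optimal strategy has passed between full and empty, later prices cannot affect earlier decisions. Prat et al. [3] characterize forecast horizons in discrete time. They also give an example with no horizon, in which prices are too flat for cycling to pay.

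Real plant also needs time to reverse. Minimum switching times are introduced in [2, Section 4.1], where it is noted that the localization lemma no longer holds in general. That paper leaves open whether a localized method exists, and suggests that a complete cycle should be enough to restore one. It also raises the possibility of non-periodic operation under periodic prices, citing the Aubry–Mather theory of scheduling in [4].

In this paper, we settle these questions for the simple storage model of [2], with conversion losses and without leakage. The answer depends on whether the price can change by more than the round-trip loss within one switching time. If it cannot, the switching constraint is redundant. For localization, this condition is needed only around a single passage between full and empty.

Our main result is a converse. Allow prices to move faster by any margin, and suppose that a day is longer than one full cycle plus eight switching times. Then any Lipschitz interval map can be made the optimal dynamics of the midnight level, by the choice of a daily price alone. This happens although the store is completely full and completely empty every day. The level at those moments carries no information, but their timing does, and the switching constraint passes it on.

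The closest result of this type is due to Boldrin and Montrucchio [5], who realize smooth maps as optimal growth policies by designing a utility function of two variables and discounting heavily. Here the store is fixed, there is no discounting, and only a periodic price is chosen. Our construction also shows that forecast horizons can fail on an open set of prices, and that periodic optima can fail generically on an open set. The latter contrasts with ergodic optimization of expanding maps, where periodic optima are generic [6, 7].

The paper is arranged as follows. The rest of this section defines the model. Section 2 treats prices below the threshold, and Section 3 proves the main result. Section 4 deals with forecast horizons, periodicity and computation. Section 5 gives examples and Section 6 concludes.

### 1.1 The storage model

The store has capacity $M>0$, charging and discharging ratings $a,b>0$, switching time $\tau>0$ and efficiency weights $w_1>w_2>0$, so that $\eta=w_2/w_1$. Prices are positive, bounded and measurable. A *schedule* is a measurable $q:[0,T]\to[-b,a]$ such that
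$$q(s)q(t)\ge0\quad\text{for almost all pairs with }|s-t|<\tau. \tag{1}$$
Equivalently, the essential supports of $q^+=\max(q,0)$ and $q^-=\max(-q,0)$ are at distance at least $\tau$. A *strategy* is a schedule together with an initial level. Its level and cost are
$$\ell(t)=\ell(0)+\int_0^tq,\qquad C[q]=\int_0^Tp\,(w_1q^+-w_2q^-).$$

**Definition 1.1 (Admissible and optimal strategies).** A strategy is *admissible* if $0\le\ell\le M$. It is *optimal* if it has least cost among admissible strategies with the same initial and terminal levels. An admissible strategy on $[0,\infty)$ is *long-run optimal* if it minimizes the upper limit of the cost per unit time.

We use the weak $L^2$ topology on the pair $(q^+,q^-)$. Every support point of a limit is a limit of support points, so (1) is a closed condition. Hence, on a finite interval, the schedules and the admissible strategies form compact metrizable spaces. Cost and level are continuous, so optimal strategies exist for all attainable end levels.

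**Definition 1.2 (Forecast horizons).** Fix $p$ and $\ell(0)$. A time $T_1\ge t_0$ is a *forecast horizon for* $[0,t_0]$ if a single schedule on $[0,t_0]$ extends to an optimal strategy on $[0,T]$ for every $T\ge T_1$, every price which agrees with $p$ on $[0,T_1]$, and every attainable terminal level.

A *daily* price has period $P$. A strategy is *periodic* if it repeats after a whole number of days. We write $\mathcal P_\Lambda$ for the set of prices such that $\log p$ is $\Lambda$-Lipschitz, and we set
$$\kappa=\frac1\tau\log\frac{w_1}{w_2}.$$

## 2 Optimal strategies below the threshold

Call $p$ *calm* on an interval if $w_2p(t)<w_1p(s)$ for all $s,t$ in that interval with $|s-t|<\tau$. Every price in $\mathcal P_\kappa$ is calm everywhere.

Suppose that $p$ is calm on an interval $I$ of length at most $\tau$, and put $m=\min(\int_Iq^+,\int_Iq^-)$. To *cancel* $q$ on $I$, scale down $q^+$ and $q^-$ there so that each integral falls by $m$. The level becomes monotone on $I$, with unchanged end values, so it stays in $[0,M]$. If $m>0$, the cost falls by $m(w_1\bar p_+-w_2\bar p_-)>0$, where $\bar p_\pm$ is the average of $p$ on $I$ with weight $q^\pm$.

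**Lemma 2.1 (Splicing).** *Let admissible strategies $q_1,q_2$ have equal levels at $c\in[\tau,T-\tau]$, and let $p$ be calm on $[c-\tau,c+\tau]$. Let $q$ equal $q_1$ before $c$ and $q_2$ afterwards. Then $q$ can be made admissible by setting it to zero on a (possibly empty) subinterval of $[c-\tau,c+\tau]$, without raising its cost or changing its level elsewhere.*

*Proof.* By (1), $q$ has one sign on $(c-\tau,c)$ and one sign on $(c,c+\tau)$. Unless these signs are opposite, $q$ is already admissible. If they are opposite, slide an interval of length $\tau$ from the first position to the second. At some position $I$ we have $\int_Iq=0$. Cancelling on $I$ makes the store idle there, and this idle interval separates the part taken from $q_1$ from the part taken from $q_2$. ∎

**Theorem 2.2 (Calm prices).**

1. *Let $q^*$ be optimal on $[0,\sigma]$, with levels $0$ and $M$, in either order, at times $t_0,t_1$, where $\tau<t_0<t_1\le\sigma$. If $p$ is calm on $[t_0-\tau,t_1+\tau]$, then $\sigma+\tau$ is a forecast horizon for $[0,t_0-\tau]$.*
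2. *If $p$ is calm on $[0,T]$, the optimal strategies are exactly the minimizers of the convex problem obtained by dropping (1).*
3. *If a daily price is calm everywhere, some strategy of period $P$ is long-run optimal.*

*Proof.* For part 1 we combine Lemma 2.1 with the crossing argument of [2]. Let $q$ be optimal for any continuation allowed by Definition 1.2, and extend $q^*$ by zero. The two levels agree at some $c\in[t_0,t_1]$. Splice $q^*$ to $q$ to obtain $q'$, and $q$ to $q^*$ to obtain $q''$. Then
$$C[q']+C[q'']\le C[q^*]+C[q].$$
The strategy $q''$ vanishes after $\sigma$ and has the same end levels as $q^*$, so $C[q'']\ge C[q^*]$. Thus $q'$ is optimal, and it agrees with $q^*$ on $[0,t_0-\tau]$.

For part 2, a minimizer of the convex problem which violated (1) could be improved by cancellation.

For part 3, let $\bar q$ minimize the convex problem on $[0,P]$ subject to $\ell(0)=\ell(P)$, with this common level free. Given any feasible $q$ for the convex problem on $[0,nP]$, average its $n$ days. The result costs at most $C[q]/n$, and its end levels differ by $(\ell(nP)-\ell(0))/n$. By weak compactness and lower semicontinuity, no strategy has long-run daily cost below $C[\bar q]$. The same averaging shows that $n$ repetitions of $\bar q$ minimize the convex problem for their end levels. By part 2, they satisfy (1). ∎

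## 3 Optimal strategies above the threshold

Throughout Sections 3 and 4, we fix a store and numbers $\Lambda,P$ with
$$\Lambda>\kappa,\qquad P>\frac Ma+\frac Mb+8\tau. \tag{2}$$
We first construct a price under which small changes to the switching instants cost nothing. A perturbation will then attach any chosen cost to each of them.

### 3.1 Preliminary results and definitions

A *timetable* consists of an even number of *turns* $c_1<\dots<c_n$ whose *gaps* $G_j=(c_j-\tau/2,c_j+\tau/2)$ have disjoint closures in $(0,P)$. The remaining intervals of $[0,P]$ are *runs*. They alternate between charging at rate $a$ and discharging at rate $b$, beginning with charging. The first discharging run contains in its interior an idle interval, the *pause*. For small $s\in\mathbb R^n$, let $q_s$ be the schedule with gaps $G_j+s_j$, correspondingly adjusted runs, and the same pause.

Choose $d>0$ so that the intervals $I_j=[c_j-\tau/2-d,c_j+\tau/2+d]$ are disjoint, lie in $(0,P)$ and avoid the closed pause. Then choose $\delta>0$ with
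$$7\delta<\min(d,\tau),\qquad \Lambda(\tau-4\delta)>\log(w_1/w_2).$$
The *core* of $G_j$ is obtained by removing $2\delta$ from each end.

Outside the cores, define a continuous piecewise linear function $r$ as follows. It equals $\frac12$ at the ends of each core and rises linearly to $1$ at distance $\delta$. It equals $1$ elsewhere, except in a neighborhood of the pause disjoint from the $I_j$. There it crosses zero with non-zero slope at the ends of the pause, and it is negative inside the pause and positive outside.

Let $\gamma>0$ be small. Let the *reference price* $\mu=1+O(\gamma)$ be a step function which jumps only at turns, with $\mu(0)=\mu(P)=1$. Outside the cores, set
$$w_1p_0=\mu-\gamma r/a\quad\text{around charging runs},\qquad w_2p_0=\mu+\gamma r/b\quad\text{around discharging runs}.$$
By the choice of $\delta$, each core carries a strictly monotone piecewise linear function between $1/w_1$ and $1/w_2$, in the required direction, whose logarithm has Lipschitz constant below $\Lambda$. Fix such a function, and define $p_0$ on the core as the affine image of it which makes $p_0$ continuous. Extend $p_0$ periodically.

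The *rewards* for charging and discharging, and the best available reward, are
$$\rho^+=a(\mu-w_1p_0),\qquad\rho^-=b(w_2p_0-\mu),\qquad\rho=\max(\rho^+,\rho^-,0).$$
As $\gamma\to0$, the price converges in Lipschitz norm to one for which both rewards are negative inside the cores. We may therefore fix $\gamma$ so small that:

* $\log p_0$ has Lipschitz constant below $\Lambda$;
* outside the cores, the reward for the direction of the run is $\gamma r$, and the other reward is negative;
* in each half of a core, the reward for the direction of the adjacent run is at most $\gamma/2$, and is negative beyond distance $\delta$ from that end, while the other reward is negative throughout.

For a schedule $q$ on $[0,P]$, define its loss $\lambda_q=\rho-\rho^+q^+/a-\rho^-q^-/b\ge0$, and put
$$B[q]=\int_0^P\lambda_q-\sum_j\int_{G_j}\rho,\qquad\psi_j(s)=\int_{G_j+s}\rho-\int_{G_j}\rho\quad(|s|\le d).$$
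Under the price $p_0$,
$$C[q]=\int_0^P\mu q+B[q]+\text{const}. \tag{3}$$
On $I_j$ we have $\rho\le\gamma$, with equality exactly at distance at least $\delta$ from the core. Differentiating $\psi_j$ shows that $\psi_j\ge0$, with equality exactly on $[-\delta,\delta]$. Also $\int_{G_j}\rho\le6\delta\gamma<d\gamma$.

**Lemma 3.1.** *Every schedule has $B[q]\ge0$, with equality if and only if $q=q_s$ for some $s\in[-\delta,\delta]^n$. There is $\beta>0$ such that any schedule with $B[q]<\beta$ is idle on the intervals $G_j+s_j$ for some $s\in(-2\delta,2\delta)^n$, and does not discharge within $\tau$ of $0$ or $P$.*

*Proof.* Consider a turn from charging to discharging; the other case is symmetric. If $q$ does not charge in the left half of $I_j$, then $\lambda_q\ge\rho$ there, so $\int_{I_j}\lambda_q\ge d\gamma$.

Otherwise, let $u$ be the essential supremum of the charging times in that half. On $(u,u+\tau)$ the store does not discharge, and it can charge only after $c_j$. Hence $\lambda_q\ge\rho$ on $(u,u+\tau)\cap I_j$. Either this set contains the right half of $I_j$, again giving a loss of at least $d\gamma$, or it is $G_j+s_j$ with $|s_j|\le d$. In every case $\int_{I_j}\lambda_q\ge\int_{G_j}\rho$, so $B\ge0$.

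Equality requires $|s_j|\le\delta$ for all $j$, and $\lambda_q=0$ almost everywhere outside the shifted gaps. Thus $q=q_s$ outside these gaps, and (1) forces $q=0$ inside them. Conversely, $B[q_s]=\sum\psi_j(s_j)=0$.

By compactness, it suffices to prove the last statement for $q$ weakly close to such a $q_s$. Then the support of $q^+$ has a point $u$ near the left end of $G_j+s_j$, and that of $q^-$ has a point $v$ near the right end. Let $u'$ be the last point of the first support in $[u,v]$, and $v'$ the next point of the second. The store is idle on $(u',v')$, and $v'-u'\ge\tau$. This gives the required gap. Finally, $q$ charges somewhere in each of $(0,\tau)$ and $(P-\tau,P)$, so it cannot discharge there. ∎

Now let $\varphi_1,\dots,\varphi_n$ have locally Lipschitz derivatives. Let $\pi_j$ be the continuous function which equals $\varphi_j'$ on $[-2\delta,2\delta]$, vanishes outside $[-3\delta,3\delta]$ and is linear in between. Put $k_j=aw_1$ for odd $j$ and $k_j=-bw_2$ for even $j$, and define a daily price by
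$$p(t)=p_0(t)+\varepsilon\sum_jk_j^{-1}\,\pi_j(t-c_j+\tau/2),\qquad t\in[0,P]. \tag{4}$$
For $s\in[-2\delta,2\delta]^n$, the added cost of $q_s$ is
$$\varepsilon\sum_j\int_{-3\delta}^{s_j}\pi_j=\varepsilon\sum_j\varphi_j(s_j)+\text{const}. \tag{5}$$

### 3.2 The construction

We use a timetable with eight turns. Starting from $M/2$, the store fills, empties, makes three small cycles from $0$ to a height $M'\le M/2$ and back, and then charges to $M/2$. By (2), we can choose $M'$ and the pause so that this takes exactly one day. The store is full at $c_1$ and empty at $c_2,c_4,c_6,c_8$.

Let $\mu$ jump up by $4\gamma$ at $c_1$, and down by $\gamma$ at each even turn. These are the signs prescribed for reference prices in [1, 2]. For an admissible strategy, integration by parts gives
$$\int_0^P\mu q=\ell(P)-\ell(0)-4\gamma M+\Pi[q],\qquad\Pi[q]=4\gamma\,(M-\ell(c_1))+\gamma\sum_{j\text{ even}}\ell(c_j)\ge0. \tag{6}$$
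Put $\theta=a/(a+b)$. The net charge of $q_s$ over the $i$th small cycle is
$$\int_{c_{2i}}^{c_{2i+2}}q_s=(a+b)\big(s_{2i+1}-\theta s_{2i}-(1-\theta)s_{2i+2}\big). \tag{7}$$
It follows that $B=\Pi=0$ exactly for the following *rigid* strategies. They are indexed by $y=(y_0,\dots,y_3)\in[-\delta,\delta]^4$, and have schedule $q_{s(y)}$, where
$$s_1=s_2=y_0,\qquad s_{2i+1}=\theta y_{i-1}+(1-\theta)y_i,\qquad s_{2i+2}=y_i\qquad(i=1,2,3),$$
and end levels $\ell(0)=M/2-ay_0$, $\ell(P)=M/2-ay_3$. Rigid strategies are admissible, and each of them fills and empties the store.

Take $\varphi_1=0$ and define
$$E(y)=\sum_{i=0}^3\varphi_{2i+2}(y_i)+\sum_{i=1}^3\varphi_{2i+1}\big(\theta y_{i-1}+(1-\theta)y_i\big). \tag{8}$$
This is the energy of a Frenkel–Kontorova chain whose interactions need not be convex.

**Proposition 3.2.** *Suppose that $E\ge0$ on $\mathbb R^4$. Let $A$ bound the absolute values and Lipschitz constants of the $\varphi_j'$ on $[-2\delta,2\delta]$. There is $\varepsilon_0>0$, independent of the $\varphi_j$, such that the following holds whenever $0<\varepsilon A\le\varepsilon_0$. The price (4) lies in $\mathcal P_\Lambda$ and, for a constant $C_*$, the* excess
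$$e[q]=C[q]-\ell(P)+\ell(0)-C_*$$
*equals $\varepsilon E(y)$ on rigid strategies and is strictly positive on all other admissible one-day strategies.*

*Proof.* The perturbation has Lipschitz norm $O(\varepsilon A)$, which gives the first claim. Here and below, implied constants depend only on the construction of $p_0$. By (3), (5) and (6), we can choose $C_*$ so that
$$e=B+\Pi+\varepsilon R,\qquad R[q_s]=\sum_j\varphi_j(s_j),$$
where $\varepsilon R$ is the added cost up to a constant. This gives the value on rigid strategies. Since $R[q]=E(0)+O(A)$, we have $e>0$ if $B\ge\beta$ and $\varepsilon_0$ is small.

Suppose that $B<\beta$, and take $s$ from Lemma 3.1. Let $J=[c_2-\tau/2-3\delta,\,c_8]$ and $W=\int_J|q-q_s|$. On $J$, outside the shifted gaps, we have $r\ge\frac12$, and so $\lambda_q\ge\gamma|q-q_s|/(2a+2b)$. Inside those gaps, $q=q_s=0$. Hence
$$B[q]\ge\sum_j\psi_j(s_j)+\frac{\gamma W}{2(a+b)},$$
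and $W=O(B)$. The perturbation is supported in $J$, so $|R[q]-R[q_s]|=O(AB)$.

Set $y_i=s_{2i+2}$. By (7),
$$(a+b)\,\big|s_{2i+1}-\theta y_{i-1}-(1-\theta)y_i\big|\le\ell(c_{2i})+\ell(c_{2i+2})+W=O(B+\Pi).$$
Therefore $R[q]\ge E(y)-O(A(B+\Pi))$. For small $\varepsilon_0$ we obtain $e\ge\frac12(B+\Pi)$, which is positive unless $q$ is rigid. ∎

The next lemma shows that one link of the chain can enforce a nonlinear equation.

**Lemma 3.3.** *Let $g:\mathbb R\to\mathbb R$ be Lipschitz, with $g(x)+ax/(2b)$ non-decreasing. There are functions $V,h$ with Lipschitz derivatives such that*
$$H_g(x,y)=V(x)+\tfrac12y^2+h\big(\theta x+(1-\theta)y\big)$$
*is non-negative and vanishes exactly when $y=g(x)$.*

*Proof.* The map $u(x)=\theta x+(1-\theta)g(x)$ has slope at least $\theta/2$, so it is an increasing bi-Lipschitz bijection. Define
$$h'=-\frac{g\circ u^{-1}}{1-\theta},\qquad V=-\tfrac12g^2-h\circ u.$$
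Then $H_g(x,g(x))=0$. Differentiation gives $V'=\theta g/(1-\theta)$ almost everywhere, and hence everywhere, since $V$ is locally Lipschitz. If $u(x')=\theta x+(1-\theta)y$, then
$$\partial_yH_g(x,y)=y-g(x')=\frac\theta{1-\theta}(x'-x).$$
This has the sign of $u(x')-u(x)=(1-\theta)(y-g(x))$. So $g(x)$ is the unique minimizer in $y$. ∎

We refer to an admissible one-day strategy simply as a *day*.

**Proposition 3.4 (Realization of relations).** *Let $X,Z,D\subset\mathbb R$ be non-empty and compact, and let $f:\mathbb R\to\mathbb R$ be Lipschitz. There are a daily price in $\mathcal P_\Lambda$, a constant $C_*$ and an affine injection $\iota$ with the following properties. We call $x$ the* state *corresponding to the level $\iota(x)$.*

1. *Every day has excess $e\ge0$. The days of zero excess correspond bijectively to the pairs $(x,z)\in X\times Z$ with $z-x\in D$. Such a day is rigid, and leads from state $x$ to state $f(z)$.*
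2. *A day of sufficiently small excess does not discharge within $\tau$ of either end. As the excess tends to zero, its pair of end states approaches the set of pairs in part 1. Conversely, pairs approaching that set are joined by rigid days whose excess tends to zero.*

*Proof.* Every non-empty compact set $X$ is the zero set of some $\omega_X\ge0$ with a $1$-Lipschitz derivative. Set $\omega_X=\omega_X'=0$ on $X$. On each bounded complementary interval, take $\omega_X''=1,-1,1$ on the first quarter, middle half and last quarter. On the unbounded ones, take $\omega_X''=1$.

Let $K\ge\max(1,2\operatorname{Lip}(f)\,b^2/a^2)$. Lemma 3.3 applies to $g_1(x)=f(-bx/a)/K$ and $g_2(x)=Kx$. Writing $z=-bx_1/a$, put
$$F(x_0,\dots,x_3)=\omega_X(x_0)+\omega_D(z-x_0)+\omega_Z(z)+H_{g_1}(x_1,x_2)+H_{g_2}(x_2,x_3).$$
Since $z-x_0=-(\theta x_0+(1-\theta)x_1)/\theta$, this has the form (8). It is non-negative, and vanishes exactly when
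$$x_0\in X,\qquad z\in Z,\qquad z-x_0\in D,\qquad Kx_2=x_3=f(z).$$
Choose $\zeta>0$ so that all zeros of $E(y)=F(y/\zeta)$ lie in $(-\delta,\delta)^4$, and set $\iota(x)=M/2-a\zeta x$. Proposition 3.2 gives part 1. The first two claims of part 2 follow from compactness and Lemma 3.1. The last follows by varying $y_0$ and $y_3$ near a zero of $E$. ∎

By part 2, days of small excess can be concatenated without violating (1) whenever their levels match. Any admissible $n$-day strategy, with daily excesses $e_k$, satisfies
$$C[q]=\ell(nP)-\ell(0)+nC_*+\sum_{k=1}^ne_k. \tag{9}$$

**Theorem 3.5 (Arbitrary optimal dynamics).** *Assume (2). Let $X\subset\mathbb R$ be non-empty and compact, and let $f:X\to X$ be Lipschitz. There are a daily price in $\mathcal P_\Lambda$, an affine injection $\iota:X\to(0,M)$ and long-run optimal strategies $q^x$, $x\in X$, such that:*

1. *$q^x$ fills and empties the store every day, and has $\ell(kP)=\iota(f^k(x))$ for all $k\ge0$;*
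2. *for every $n$, $q^x$ is the unique minimizer of $C[q]-\ell(nP)$ among admissible strategies on $[0,nP]$ starting at $\iota(x)$, and hence is the unique optimal strategy for its end levels;*
3. *the periodic long-run optimal strategies are exactly the $q^x$ for which $x$ is a periodic point of $f$.*

*Proof.* Extend $f$ to a Lipschitz function on $\mathbb R$, and apply Proposition 3.4 with $Z=X$ and $D=\{0\}$. Exactly one day of zero excess leaves each $x\in X$, and it ends at $f(x)$. Concatenating these days gives $q^x$. Part 2 follows from (9). The same identity shows that the least long-run daily cost is $C_*$, and that a periodic strategy attains it exactly when all its days have zero excess. ∎

In part 2 the terminal level is free, and the energy left over is valued at a constant unit price. The dynamics are therefore not imposed through the terminal condition.

## 4 Failure of localization and periodicity

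### 4.1 Forecast horizons

**Theorem 4.1.** *Assume (2). There are a daily price $p\in\mathcal P_\Lambda$ and levels $\ell_0,\ell_1$ such that, on every $[0,nP]$, the optimal strategy from $\ell_0$ to $\ell_1$ fills and empties the store each day. Nevertheless, starting from $\ell_0$, no daily price sufficiently close to $p$ in the uniform norm has a forecast horizon for $[0,P]$.*

*Proof.* Apply Proposition 3.4 with $X=\{0,1,2\}$, $Z=X\cup\{10\}$, $D=\{0,10\}$, $f(0)=f(2)=1$ and $f(1)=f(10)=2$. The transitions of zero excess are
$$0\to1,\qquad0\to2,\qquad1\to2,\qquad2\to1.$$
Take $\ell_0=\iota(0)$ and $\ell_1=\iota(1)$. For each $n$ there is exactly one path of $n$ such transitions from $0$ to $1$, and (9) gives the first claim.

Consider a daily price which changes the cost of any day by at most $\xi>0$. Let $e'$ be its excess, defined with the same $C_*$. Below, $o(1)$ tends to zero with $\xi$, uniformly in the number of days. A *chain* is a finite sequence of days with matching levels, with (1) ignored across midnight. It is *closed* if its end levels agree.

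Let $c'$ be the infimum of the mean of $e'$ over closed chains. Since $e\ge0$ and the cycle $1\to2\to1$ has $e=0$, we have $|c'|\le\xi$. Put $\bar e=e'-c'$. Then $|\bar e-e|\le2\xi$, and closed chains have $\sum\bar e\ge0$.

We claim that every chain has
$$\sum\bar e\ge-o(1). \tag{10}$$
Delete days with $\bar e\ge0$ from both ends. If anything remains, its first and last days have $e\le2\xi$. Delete the first day too, which changes the sum by at most $2\xi$. What is left, if non-empty, begins and ends within $o(1)$ of $\{1,2\}$. By Proposition 3.4(2), it can be closed by one or two days of excess $o(1)$. This proves (10).

Suppose that a chain has $\sum\bar e\le o(1)$. Applying (10) on both sides of any subchain shows that the subchain also has $\sum\bar e\le o(1)$. In particular, every day has $e=o(1)$. The chain is therefore admissible, and after its first day it alternates between small neighborhoods of $1$ and $2$.

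Given $n\ge3$, repeat periodically a closed chain on which $\bar e$ has mean at most $\xi/(n+2)$. Some $n+2$ consecutive days have $\sum\bar e\le\xi$. From these, omitting the first, select $n-2$ consecutive days which end near state $2$. Add a first day from state $0$ and a last day to state $1$. This gives an admissible $n$-day strategy from $\ell_0$ to $\ell_1$ with $\sum\bar e\le o(1)$.

Every optimal strategy with these end levels satisfies the same bound, so it alternates too. Its state at time $P$ is near $1$ if $n$ is odd, and near $2$ if $n$ is even. No choice for the first day serves both parities. ∎

### 4.2 Generic non-periodicity

**Theorem 4.2.** *Assume (2). In the Banach space of Lipschitz $P$-periodic functions there are an open ball $\mathcal O\subset\mathcal P_\Lambda$ and a meager set $\mathcal E\subset\mathcal O$ such that no price in $\mathcal O\setminus\mathcal E$ has a periodic long-run optimal strategy. Moreover, there is a direction in which every line meets $\mathcal E$ in at most countably many points.*

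*Proof.* Apply Section 3.1 with $\mu\equiv1$ to a timetable with two turns, which charges a total of $M/8$ and discharges the same amount. Let $p_1$ be the price (4) for
$$\varphi_1(s)=(s^2-\delta^2/4)^2,\qquad\varphi_2(s)=s^2$$
and small $\varepsilon$. For $p$ near $p_1$ and a constant $\nu$ near $1$, minimize
$$L[q]=C[q]-\nu\int_0^Pq$$
over all one-day schedules, ignoring capacity.

By (3), $L$ is uniformly close to $B$ plus a constant. So every minimizer has $B<\beta$, and is idle on gaps $G_j+s_j$ with $|s_j|<2\delta$. Outside these gaps we can minimize pointwise. The unique result $\tilde q_s$ is $q_s$ with a slightly altered pause. The ends of this pause are the two nearby solutions of $w_2p=\nu$, which are unique and vary continuously because $r$ crosses zero with non-zero slope. We have
$$L[\tilde q_s]=\text{const}+\Phi_1(s_1)+\Phi_2(s_2),\qquad\Phi_j'(s)=(-1)^{j+1}\big[a(w_1p(t)-\nu)+b(w_2p(t')-\nu)\big],$$
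where $t$ and $t'$ are the charging and discharging ends of $G_j+s$.

At $(p_1,1)$ we may take $\Phi_j=\psi_j+\varepsilon\varphi_j$. Then $\Phi_1$ has exactly two minimizers $\pm\delta/2$, and $\Phi_2$ has the single minimizer $0$. All three are non-degenerate. A small change in $(p,\nu)$ changes $\Phi_j'$ little in Lipschitz norm. So these points continue uniquely and continuously as local minimizers $s_1^\pm$ and $s_2$, and the global minimizers are among them.

The difference $\Phi_1(s_1^+)-\Phi_1(s_1^-)$ is strictly decreasing in $\nu$. For $p$ in a small ball $\mathcal O$ about $p_1$, it therefore vanishes at a unique, continuous $\nu(p)$ near $1$. With this choice $L$ has exactly two minimizers. Their net charges $\Delta_\pm$ are close to $\pm(a+b)\delta/2$.

Each minimizer charges at most $M/4$, discharges at most $M/4$, and begins and ends with charging. Start at $M/2$. Each day, use the minimizer with positive net charge if the level is at most $M/2$, and the other one otherwise. This strategy is admissible and has long-run daily cost $\min L$. No strategy does better, because the total net charge is bounded.

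A periodic strategy has zero net charge over its period. If it is long-run optimal, it uses only the two minimizers, and so
$$\Theta(p)=\frac{\Delta_+}{\Delta_+-\Delta_-}$$
is rational. Let $\mathcal E=\Theta^{-1}(\mathbb Q)$.

Let $\chi$ be a periodic Lipschitz function which equals $1$ within $2\delta$ of $c_2-\tau/2$ and vanishes beyond distance $3\delta$. Adding a multiple of $\chi$ to $p$ shifts $\Phi_2'$ by a proportional constant, while $\nu(p)$, $s_1^\pm$ and the pause are unchanged. Thus $s_2$ moves strictly monotonically and $\Delta_+-\Delta_-$ is fixed. So $\Theta$ is strictly monotone in the direction $\chi$, which proves the last claim. Since $\Theta$ is continuous, its level sets are closed and nowhere dense in $\mathcal O$, and $\mathcal E$ is meager. ∎

### 4.3 Computation

A daily price is *semialgebraic* if its graph over $[0,P]$ is given by a Boolean combination of polynomial inequalities with integer coefficients.

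We use the following theorem of Conway [8]. Consider maps $g$ of the positive integers into themselves, given by positive rationals $\alpha_0,\dots,\alpha_{Q-1}$ through $g(m)=\alpha_im$ for $m\equiv i\pmod Q$. No algorithm decides, from $g$ and $m_0$, whether the orbit of $m_0$ contains $1$. Our simulation of $g$ adapts an idea of Kurganskyy, Potapov and Sancho-Caparrini [9], who store a counter in an exponent and copy it using a square.

**Theorem 4.3.** *Assume (2), and let $P$ and the parameters of the store be fixed rational numbers.*

1. *Given a piecewise linear price in $\mathcal P_\Lambda$ on $[0,T]$, end levels and a cost bound, all with rational data, it is NP-hard to decide whether the bound can be met.*
2. *Given a semialgebraic daily price in $\mathcal P_\Lambda$ and a rational initial level, it is undecidable whether there is a forecast horizon for $[0,P]$. No computable function of the input bounds the shortest such horizon whenever one exists.*

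*Proof.* All the data defining $p_0$ can be chosen rational, and they are fixed once and for all, together with a rational $\varepsilon_0$.

For part 1 we reduce from Subset Sum [10]. Rescale an instance to positive rationals $d_1,\dots,d_n$ with sum at most $1$ and target $v\in[0,1]$. On day $k$, use Proposition 3.4 with $X=Z=[0,1]$, $D=\{0,d_k\}$ and $f$ the identity. The same rational $K,\zeta,\varepsilon$ work for every day. The resulting prices are piecewise linear, have boundedly many pieces per day, and agree near midnight. The constant $C_*^{(k)}$ is the cost of the unshifted timetable on day $k$, so all data can be computed in polynomial time.

As in (9), the bound $\iota(v)-\iota(0)+\sum_kC_*^{(k)}$ can be met from $\iota(0)$ to $\iota(v)$ exactly when every day can have zero excess. This happens exactly when some subset of the $d_k$ sums to $v$.

For part 2, place disjoint rational affine copies of $[0,\frac32]$ in $[0,1]$, with labels $\mathsf S$, $\mathsf B$ and $\mathsf A_i$ for $i\in\mathbb Z/Q\mathbb Z$. Define $f$ by
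$$\begin{array}{lll}
(\mathsf S,z)\mapsto(\mathsf A_0,z+z^2),&(\mathsf S,\tfrac12)\mapsto10,&z\in[0,\tfrac14],\\
(\mathsf A_i,z)\mapsto(\mathsf A_{i+1},2z),&(\mathsf B,z)\mapsto(\mathsf B,2z),&z\in[0,\tfrac34],\\
(\mathsf A_i,1+z)\mapsto(\mathsf B,z+z^{1+\alpha_i}),\quad&(\mathsf B,1+z)\mapsto(\mathsf S,z),\quad&z\in[0,\tfrac12].
\end{array}$$
For $m\ge2$, the orbit of $(\mathsf S,2^{-m})$ passes through
$$(\mathsf A_0,2^{-m}(1+2^{-m})),\quad(\mathsf A_m,1+2^{-m}),\quad(\mathsf B,2^{-m}(1+2^{-g(m)})),\quad(\mathsf S,2^{-g(m)}).$$
Hence the orbit of $x_*=(\mathsf S,2^{-m_0})$ reaches $10$ if the $g$-orbit of $m_0$ contains $1$, and otherwise stays in $[0,1]$.

Also set $f(2)=f(3)=3$, $f(10)=10$ and $f(-18)=x_*$, and let $f$ map $[30,31]$ affinely onto $[-1,11]$. These pieces are Lipschitz on disjoint compact intervals and points. Interpolate linearly between them and extend by constants. Apply Proposition 3.4 with
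$$X=[0,1]\cup\{2,3,10\},\qquad Z=X\cup\{-18\}\cup[30,31],\qquad D=\{-20,0\}\cup[20,21].$$
The price involves only the derivatives $\varphi_j'$. By the formulas in Lemma 3.3, these are obtained from $f$ and piecewise linear functions by addition, composition and inversion, with computable Lipschitz bounds. So a valid rational $\varepsilon$ is computable, and quantifier elimination [11] gives a semialgebraic description of the price.

Start from state $2$. At zero excess, the first day leads to $3$ or to $x_*$. Thereafter $3$ stays fixed, states in $[0,1]$ follow $f$, and $10$ leads to any state in $[-1,11]$.

Suppose that the path through $x_*$ is still in $[0,1]$ after each of the first $n$ days. Then there are exactly two $n$-day strategies of zero excess. Their terminal levels differ, so each is uniquely optimal, and they differ on the first day. Thus $nP$ is not a forecast horizon.

Suppose instead that this path reaches $10$. Then, for some $n_1$ and all $n\ge n_1$, every state in $[-1,11]$ can be reached in $n$ days at zero excess through $x_*$. Let $q$ be optimal for any continuation beyond $NP$.

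Compare $q$ with a strategy which has zero excess for $N-1$ days. On day $N$, it waits for time $\tau$, moves at full rate to the level which $q$ has at $NP$, and waits until midnight. It then follows $q$. This is admissible by (2). Hence the total excess of $q$ over its first $N$ days is at most the constant $\max e$.

For sufficiently large $N$, independent of the continuation, some day $n+1$ of $q$ with $n_1\le n<N$ therefore has excess so small that Proposition 3.4(2) applies. That day starts from a state in $[-1,11]$ and does not discharge during its first $\tau$. Replace the preceding $n$ days by a path of zero excess through $x_*$. The result is admissible and costs no more, so $NP$ is a forecast horizon.

A horizon therefore exists exactly when the orbit of $m_0$ contains $1$. A computable bound on the horizon would bound the time taken to reach $10$, and so would also decide Conway's problem. ∎

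## 5 Illustrative results

Take the seven-hour store of [2, Section 5], with $a=b$, $w_1=1$ and $w_2=0.7$, and give it a switching time of half an hour. A 24-hour day satisfies (2), since $7+7+4<24$. The threshold is $\kappa=2\log(10/7)\approx0.71$ per hour, which corresponds to a price rise of about 43% in half an hour. Hourly prices are calm wherever adjacent prices differ by a factor of less than $10/7$, so the hypothesis of Theorem 2.2(1) is easy to check on data.

Under any larger bound, Theorem 3.5 applies to $f(x)=4x(1-x)$ on $[0,1]$. The store then sees the same price every day, yet its optimal midnight level follows the chaotic logistic map.

Periodic optima can also be excluded altogether. There is a minimal subshift on two symbols with positive entropy [12]. Place its one-sided version in the middle-thirds Cantor set, where the shift is Lipschitz. The strategies of Theorem 3.5 then form a system of positive entropy, and by part 3 no periodic strategy is long-run optimal.

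## 6 Conclusions

For a lossy store without leakage, and a day long enough for (2), $\tau^{-1}\log(w_1/w_2)$ is the largest bound on the rate of change of the log-price which guarantees either localization after a full cycle or an optimal daily schedule. Up to this bound, the switching constraint can be ignored. Above it, the optimal dynamics can be those of any Lipschitz interval map, and complete cycles no longer separate the past from the future.

The prices in Sections 3 and 4 are constructed, and the results concern exact optimality. The range of midnight levels is small when $\Lambda$ is close to $\kappa$. We have shown that the failures of localization and periodicity persist under perturbation, in the senses of Theorems 4.1 and 4.2, but we make no such claim for the particular dynamics of Theorem 3.5. The corresponding threshold for a store with leakage is not determined here.
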